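# Communication Lower Bounds for Agnostic Learning from Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several parties hold labeled examples and want a classifier whose error on the pooled data is within $\varepsilon$ of the best in a class of VC dimension $D$. Publishing $O(D/\varepsilon^2)$ random examples suffices. For a small number of parties who may interact, use randomness and output any classifier, the known lower bound is only linear in $1/\varepsilon$.

We show that subsampling is optimal up to logarithmic factors once there are $\log(1/\varepsilon)$ parties and $D\ge\log(1/\varepsilon)$. More generally, in this range of $D$, a protocol with $2K$ parties must communicate $\tilde\Omega(D\varepsilon^{-2+2/(K+1)})$ bits. Four parties already need $\tilde\Omega(D\varepsilon^{-4/3})$. No exponent below 2 is achievable for all constant numbers of parties and constant VC dimensions.

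The proof uses property inference from poisoning as a reduction. One party submits poison that almost cancels the labels of the others, so an accurate classifier has to reveal the few statistics that were left uncancelled. We then spread the clean data over nested scales and prove that a short transcript cannot locate these statistics.

## I. Introduction

When training data is stored at several sites, communication is a basic cost of learning. The simplest protocol sends a random subsample to one place, and the theory of distributed learning asks when interaction can do better.

**Distributed Agnostic Learning:** If some concept in the class labels the data perfectly, distributed boosting reaches error $\varepsilon$ with $O(D\log(1/\varepsilon))$ examples [2], [3]. The agnostic goal is error $\mathrm{OPT}+\varepsilon$ on arbitrary data. For two parties, Kane, Livni, Moran and Yehudayoff [4] proved a lower bound of $\tilde\Omega(1/\varepsilon)$ and an upper bound of $\tilde O_D(\varepsilon^{-2+2/(D+1)})$, and left the dependence on $\varepsilon$ open. The same gap is present for any constant number of parties. This paper concerns the multi-party question:

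> *Can a small number of parties learn agnostically with polynomially less communication than subsampling uses?*

**Poisoning as a Reduction:** Chase, Ghosh and Mahloujifar [1] showed that a participant who poisons the training set can force every accurate learner to leak a statistic of the other participants' data. The poison brings the two labels close to a tie, and the hidden statistic breaks the tie. We use the contrapositive: if the protocol communicates too little to expose the statistic, then it cannot be accurate.

**The Obstacle:** The poison cannot cancel everything else exactly, because hashing would then find the discrepancy. Some residual noise must remain. If this noise is large, a learner that is free to leave the class can fit the noise and ignore the hidden statistic. If it is small, a short linear sketch finds the statistic. With one clean party, the two strategies balance at $1/\varepsilon$ bits. We avoid this tradeoff by inserting parties whose data have geometrically smaller magnitudes on geometrically larger supports. Their data mask the statistic during communication, yet cancel in the pooled sample.

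**Main Contributions:**

- *A bound for every number of parties.* Theorem 3 gives the exponent $2-2/(K+1)$ for $2K$ parties, with a nearly linear dependence on the dimension. It allows shared randomness, unlimited rounds and arbitrary output classifiers.
- *Optimality of subsampling.* With logarithmically many parties the complexity is $\tilde\Theta(D/\varepsilon^2)$. A corresponding space bound follows for multi-pass streaming learners.

We do not determine the exact exponent for each fixed number of parties. For two or three parties, our exponent is the known value 1.

### A. Organization

Section II reviews earlier work and Section III fixes the model. Section IV states the main theorem, describes the attack and derives the theorem from a sequence of claims. Section V gives the consequences and Section VI concludes. The claims are proved in the Appendix.

## II. Related Work

Distributed PAC learning was introduced by Balcan, Blum, Fine and Mansour [2] and by Daumé, Phillips, Saha and Venkatasubramanian [3]. Error $O(\mathrm{OPT})+\varepsilon$ is achievable with communication polylogarithmic in $1/\varepsilon$ [2], [6].

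The work closest to ours is [4]. Its agnostic lower bound is a reduction from set disjointness, in which opposite labels held by the two parties already cancel. Filmus, Mehalel and Moran [5] extend that argument and study the multi-party model. To our knowledge, no published bound is polynomially larger than $1/\varepsilon$ for randomized protocols with few parties and unrestricted output.

Estimation has been studied separately. Huang and Yi [7] give lower bounds for computing $\varepsilon$-approximations, which a learner need not compute. The bounds of Woodruff and Zhang [8] for heavy hitters and quantiles reach $1/\varepsilon^2$ when there are about $1/\varepsilon^2$ parties. Gopalan, Meka, Raghavendra, Singhal and Wigderson [9] show that interaction improves $1/\varepsilon^2$ to $1/\varepsilon$ for a general two-party estimation problem. So the optimality of sampling cannot be taken for granted.

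With one clean party, our hiding claim is a variant of the Gap-$\ell_\infty$ bound of Bar-Yossef, Jayram, Kumar and Sivakumar [10]. From their work we take the factorization of transcript probabilities, the division of information among coordinates, and the splitting of a long shift into short ones. Spikes in dense noise are standard hard instances for sparse recovery [11]. The intuition that additional parties force a protocol to behave linearly appears in [12], [13], although we do not use those theorems. The new ingredients are the nested scales and the induction across them.

## III. Communication Model

**Notation.** A sample $S$ is a finite multiset of pairs in $\mathcal X\times\{\pm1\}$, and $\mathsf{Risk}(h,S)$ is the fraction of $S$ that $h$ misclassifies. We write $e_i$ for a standard basis vector, $\mathbf 1_J$ for the indicator vector of $J$, and $x_+=\max(x,0)$. Throughout, $\Lambda=\log_2(1/\varepsilon)$. Tildes hide factors polynomial in $\log(D/\varepsilon)$.

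**Formal Model:** There are $k$ parties, each holding a sample, and $S$ is the union of the samples. The parties have shared and private coins and write bits on a public board. The board and the shared coins determine who speaks next and, at the end, the output $h:\mathcal X\to\{\pm1\}$. The cost is the maximum number of bits written. This model can simulate a coordinator who holds no data.

**Definition 1 (Agnostic protocol).** A classifier $h$ is *$\varepsilon$-optimal* if
$$\mathsf{Risk}(h,S)\le\min_{c\in\mathcal H}\mathsf{Risk}(c,S)+\varepsilon .$$
A protocol *$\varepsilon$-learns* $\mathcal H$ if, on every input, its output is $\varepsilon$-optimal with probability at least $2/3$. The output need not belong to $\mathcal H$.

In [4], sending an entire example costs one unit. Our hard inputs lie in a known domain of size $\mathrm{poly}(D/\varepsilon)$, so our bounds hold in that model with a logarithmic loss.

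## IV. Attack against Communication-Efficient Learners

We first define the class under attack.

**Definition 2 (Blockwise hyperplanes).** For $q=2,4,8,\dots$, let $\mathcal X_q=[d]\times\mathbb F_q^r\times\mathbb F_q$, and let $\mathcal X$ be the disjoint union of these sets. A concept in $\mathcal H_{d,r}$ is specified by $q$ and $w_1,\dots,w_d\in\mathbb F_q^r$. It is $+1$ exactly on the points $(a,x,x')\in\mathcal X_q$ with $x'=\langle w_a,x\rangle$. We call $a$ the *block* of the point.

This class has VC dimension at most $dr$. A shattered set admits the all-positive labeling, so it lies in one $\mathcal X_q$ and gives a consistent linear system in each block. No equation can follow from the others, so each block contains at most $r$ of its points.

**Theorem 3.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $K,d\ge1$ and $r\ge8$ be integers, and let $\varepsilon\le\min(\varepsilon_0,2^{-r/4})$. Every protocol with at least $2K$ parties that $\varepsilon$-learns $\mathcal H_{d,r}$ has cost at least*
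$$\frac{d}{\Lambda^{C}}\left(\frac1\varepsilon\right)^{2-\frac{2}{K+1}-\frac4r}.$$
*This holds even if the input is promised to have at most $d\varepsilon^{-11}$ examples, all from a known set of at most $2d\varepsilon^{-9}$ points.*

**Remark 4.** For $d=1$, a loss of order $1/r$ in the exponent is necessary. As in [4], each party can publish an $\varepsilon$-approximation of its sample, of size $\tilde O_r(\varepsilon^{-2+2/(r+1)})$.

### A. Attack Description

**Parameters.** We take $\varepsilon_0$ sufficiently small. Call $K$ *admissible* if $\varepsilon^{-1/(K+1)}\ge(100K)^2$. The value 1 is admissible, and admissible values are at most $\Lambda$.

It suffices to treat admissible $K$. Otherwise, the largest admissible $K'<K$ satisfies
$$\varepsilon^{-2/(K'+1)}\le\varepsilon^{-3/(K'+2)}<(100(K'+1))^6\le\Lambda^{O(1)},$$
so the bound for $K'$ implies the bound for $K$ with a larger $C$. Parties beyond the first $2K$ receive empty samples.

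Let $q$ be the least power of two that is at least $\varepsilon^{-4/r}$. Set
$$\eta=\frac1{100K},\quad R=\lfloor\varepsilon^{-1/(K+1)}\rfloor,\quad B=R^K,\quad n=\Big\lfloor\frac{10^{-15}}{K^4q\varepsilon^2}\Big\rfloor,\quad N=nB^2,\quad Q=q^{r+1}.$$
These choices give
$$R\ge\eta^{-2},\qquad \tfrac12\varepsilon^{-K/(K+1)}\le B\le\varepsilon^{-1},\qquad 2\le q\le2\varepsilon^{-4/r},$$
$$n\ge\varepsilon^{-1},\qquad N\le\varepsilon^{-4}\le q^r,\qquad Q\le2\varepsilon^{-9}.$$

**From Vectors to Samples.** Fix $A\subseteq\mathbb F_q^r$ with $|A|=N$, and let $I=[d]\times A$. Each index in $I$ names a property of a point, namely membership in one hyperplane of one block. Define
$$\varphi_w(x,x')=q\cdot\mathbf 1[x'=\langle w,x\rangle]-1 .$$
For $z\in\mathbb Z^I$, the sample $S(z)$ contains $\big|\sum_w z_{a,w}\varphi_w(x,x')\big|$ copies of each point $(a,x,x')$, labeled by the sign of this sum. Thus $S(-z)$ is $S(z)$ with all labels flipped.

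**The Poisoned Input.** There are $2K-1$ clean parties, arranged on two sides, and one poisoner.

> 1. Put $T_0=I$. For $j=1,\dots,K$, form $T_j$ by keeping each element of $T_{j-1}$ independently with probability $R^{-2}$.
> 2. For $u\in\{1,2\}$ and $0\le j\le K$, draw $X_j^u\in\mathbb Z^I$. Its entries are zero outside $T_j$. On $T_j$, each entry takes the value $x\in\mathbb Z$ with probability proportional to $e^{-\eta|x|/R^j}$. All entries are independent given the sets. The one exception is $X_K^2=0$.
> 3. For $j\ge1$ and $(u,j)\ne(2,K)$, clean party $(u,j)$ receives $X_j^u$. It submits $S(X_j^1)$ if $u=1$, and $S(-X_j^2)$ if $u=2$. Nobody receives $X_0^1$ or $X_0^2$.
> 4. The poisoner receives $T_K$ and $W=\sum_{j=0}^K(X_j^1-X_j^2)$. It privately forms a set $J$ by marking each element of $T_K$ independently with probability $1/n$. It submits $S(-W+B\mathbf 1_J)$.

The submitted vectors add up to
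$$v=Z+B\mathbf 1_J,\qquad\text{where } Z=X_0^2-X_0^1 .$$
The noise $Z$ is independent of $J$. Each index belongs to $J$ independently with probability $1/N$, and $\mathbf E|T_K|=dn$.

For intuition, suppose that the poisoner and the parties at levels $j$ and above sketch their sum on $T_j$. The lower levels then act as noise. The squared norm of this noise is of order $|I|/(\eta R)^2$ for every $j\ge1$, so no level is a good place to filter. The analysis below handles arbitrary protocols.

### B. Evaluating the Attack

Fix a protocol of cost $b$ that $\varepsilon$-learns the class under the promise. On other inputs, extend each party's behavior arbitrarily and stop after $b$ bits.

**Effect of poisoning on the classifier.** For a classifier $h$, define $\hat h\in\mathbb R^I$ by
$$\hat h_{a,w}=\frac{q}{2(q-1)}\,\mathbf E_{x,x'}\big[h(a,x,x')\varphi_w(x,x')\big],$$
where $(x,x')$ is uniform. The first claim translates learning into a statement about these vectors.

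**Claim 5.**

1. *Every $h$ satisfies $\|\hat h\|_\infty\le1$ and $\|\hat h\|_2^2\le dq$.*
2. *For any choice of one index in each block, some $c\in\mathcal H_{d,r}$ has $\hat c$ equal to the indicator of the chosen indices.*
3. *$|S(z)|\le Q\sqrt{dq}\,\|z\|_2$.*
4. *If $h$ is $\varepsilon$-optimal on the union of the samples $S(z_p)$, and $v=\sum_pz_p$, then every $c\in\mathcal H_{d,r}$ satisfies*
$$\langle v,\hat h\rangle\ge\langle v,\hat c\rangle-2\varepsilon\sqrt{dq}\sum_p\|z_p\|_2 .$$

An accurate learner must therefore correlate with whatever survives the poison.

**Corollary 6.** *On the poisoned input, the output $h$ satisfies $\mathbf E\,\langle v,\hat h\rangle_+\ge0.4Bd$.*

**Effect of a mark on the transcript.** The next lemma is a standard maximal inequality. It says that a short transcript cannot concentrate weight on a random set.

**Lemma 7.** *Let $T$ contain each element of a finite set $I'$ independently with probability $p$. Let $z^\pi\in[0,1]^{I'}$ be fixed vectors, indexed by at most $2^b$ values $\pi$. For any random index $\Pi$, possibly dependent on $T$, and any $0<\theta\le1$,*
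$$\mathbf E\sum_{i\in T}z_i^\Pi\le(1+\theta)\,p\,\mathbf E\sum_{i\in I'}z_i^\Pi+\frac b\theta .$$

The following claim is the main technical step. Although the shift has size $B=R^K$, the bound loses only a factor $R^2$ and a polynomial in $K$.

**Claim 8 (Hiding).** *Consider any private-coin protocol of cost $b$ in which clean party $(u,j)$ sees $X_j^u$ and the poisoner sees $(W,T_K)$. Let $\Pi$ be its transcript. Let $\Pi^i$ be its transcript when the poisoner receives $W-Be_i$ in place of $W$. Let $\delta_i$ be the total variation distance between the laws of $\Pi$ and $\Pi^i$, conditioned on $T_0,\dots,T_K$. Then*
$$\mathbf E\sum_{i\in T_K}\delta_i\le\frac{dn}{50}+O(K^5R^2b).$$

**Putting it together.** We now prove Theorem 3. Fix the coins of the learning protocol so that the inequality of Corollary 6 still holds. The output $h$ is then a function of the transcript, which takes at most $2^b$ values. We have
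$$0.4Bd\le\mathbf E|\langle Z,\hat h\rangle|+B\,\mathbf E\sum_{i\in J}|\hat h_i|. \tag{1}$$

*The noise term.* The entries of $Z$ are independent and symmetric, with $\Pr[|Z_i|>t]\le4e^{-\eta t/2}$. Hence some $t=O(K\Lambda)$ satisfies $\mathbf E\big[|Z_i|\mathbf 1[|Z_i|>t]\big]\le1/N$. Since $\|\hat h\|_\infty\le1$, the entries larger than $t$ in absolute value contribute at most $d$ in expectation.

For each fixed $h$, the contribution of the other entries is subgaussian with variance proxy $t^2dq$, by Hoeffding's lemma. Taking the maximum over $2^b$ outputs and two signs gives
$$\mathbf E|\langle Z,\hat h\rangle|\le d+t\sqrt{2dq(b+1)}. \tag{2}$$

*The marked term.* Regard the choice of $J$ as the poisoner's private randomness, so that Claim 8 applies. Condition on the sets $T_j$ and fix $i\in T_K$. The law of $\Pi$ given $i\in J$ equals the law of $\Pi^i$ given $i\notin J$. Therefore, still conditionally,
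$$\mathbf E\big[\mathbf 1[i\in J]\,|\hat h_i(\Pi)|\big]\le\frac{\mathbf E|\hat h_i(\Pi^i)|}{n-1}\le\frac{\mathbf E|\hat h_i(\Pi)|+\delta_i}{n-1}.$$

Apply Lemma 7 to $T_K\subseteq I$ with $p=n/N$ and $\theta=1$. Since $\|\hat h\|_1\le d\sqrt{Nq}$, it gives
$$\mathbf E\sum_{i\in T_K}|\hat h_i(\Pi)|\le2dn\sqrt{q/N}+b .$$
Here $q/N\le2\sqrt\varepsilon$. Summing over $i\in T_K$ and using Claim 8, we obtain
$$\mathbf E\sum_{i\in J}|\hat h_i|\le0.03d+O(K^5R^2b/n). \tag{3}$$

Substitute (2) and (3) into (1), and use $d\le0.01Bd$. At least one of the following holds:
$$b+1=\Omega\Big(\frac{dB^2}{qt^2}\Big),\qquad b=\Omega\Big(\frac{dn}{K^5R^2}\Big).$$
Both right-hand sides are at least $d\,\varepsilon^{-2+2/(K+1)}/(q\Lambda^{O(1)})$. This quantity exceeds 2 for small $\varepsilon$, so replacing $b+1$ by $b$ costs at most a factor of two. Since $q\le2\varepsilon^{-4/r}$, the theorem follows. ∎

## V. Concrete Bounds

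**Corollary 9.** *The following hold for sufficiently small $\varepsilon$.*

1. *For every fixed $\gamma\in(0,1)$, there is a class of VC dimension $O(1/\gamma)$ for which $O(1/\gamma)$ parties need $\Omega(\varepsilon^{-2+\gamma})$ bits.*
2. *For every $D\ge\Lambda$, there is a class of VC dimension at most $D$ for which $k\ge2$ parties need $\tilde\Omega\big(D\varepsilon^{-2+2/(\lfloor k/2\rfloor+1)}\big)$ bits. For $k\ge\Lambda/\log_2\Lambda$, this is $\tilde\Omega(D/\varepsilon^2)$.*
3. *For the class in part 2, consider a $p$-pass learner over an arbitrarily ordered stream, whose output is determined by its final memory and its coins. It needs $\tilde\Omega(D/(p\varepsilon^2))$ bits of memory.*

*Proof.* For part 1, take $d=1$, $K=\lceil6/\gamma\rceil$ and $r=\lceil12/\gamma\rceil$.

For part 2, take $r=\lfloor\Lambda\rfloor$, $d=\lfloor D/r\rfloor$ and $K=\lfloor k/2\rfloor$. Then $\varepsilon^{4/r}\ge2^{-8}$. If $k\ge\Lambda/\log_2\Lambda$, then also $\varepsilon^{2/(K+1)}\ge\Lambda^{-4}$.

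For part 3, let $\lceil\Lambda\rceil$ parties simulate the algorithm. In each pass, each party processes its sample and writes the memory state on the board. ∎

For the matching upper bound, the parties announce their sample sizes using $O(k\log|S|)$ bits. They then publish $O(D/\varepsilon^2)$ uniformly drawn examples and minimize the risk on them. The table lists the exponents of $1/\varepsilon$ for $D\ge\Lambda$.

| Parties | Lower bound of [4], [5] | This paper | Subsampling |
|---|---|---|---|
| 2 or 3 | 1 | 1 | 2 |
| 4 or 5 | 1 | 4/3 | 2 |
| $2K$ | 1 | $2-2/(K+1)$ | 2 |
| $\log(1/\varepsilon)$ | 1 | 2 | 2 |

## VI. Conclusion and Future Work

A poisoning attack turns accuracy into an obligation to reveal information. We built an input on which meeting this obligation takes nearly as much communication as sending a random sample. This determines the worst-case complexity of distributed agnostic learning, up to logarithmic factors, when the number of parties is logarithmic and the dimension is at least logarithmic.

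Our induction uses two new parties for each scale. It would be interesting to know whether parties can be reused across scales, so that a fixed number of them already forces the exponent 2.

## References

[1] M. Chase, E. Ghosh, S. Mahloujifar. Property inference from poisoning. arXiv, 2021.

[2] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT 2012.

[3] H. Daumé III, J. M. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT 2012.

[4] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT 2019.

[5] Y. Filmus, I. Mehalel, S. Moran. A resilient distributed boosting algorithm. ICML 2022.

[6] S.-T. Chen, M.-F. Balcan, D. H. Chau. Communication efficient distributed agnostic boosting. AISTATS 2016.

[7] Z. Huang, K. Yi. The communication complexity of distributed ε-approximations. FOCS 2014.

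[8] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012.

[9] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015.

[10] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[11] E. Price, D. Woodruff. (1+ε)-approximate sparse recovery. FOCS 2011.

[12] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.

[13] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019.

## Appendix: Omitted Proofs

**Proof of Claim 5.** For $w\ne w'$, the pair $(x'-\langle w,x\rangle,\ x'-\langle w',x\rangle)$ is uniform on $\mathbb F_q^2$. Hence the functions $\varphi_w$ are orthogonal, and
$$\mathbf E\varphi_w=0,\qquad\mathbf E\varphi_w^2=q-1,\qquad\mathbf E|\varphi_w|=2(q-1)/q .$$
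The last identity gives $|\hat h_{a,w}|\le1$. Bessel's inequality gives $\sum_w\hat h_{a,w}^2\le q^2/(4(q-1))\le q$ in each block. This proves part 1.

On block $a$, the concept with parameters $w_1,\dots,w_d$ equals $2(\varphi_{w_a}+1)/q-1$. Part 2 follows by orthogonality.

By Cauchy–Schwarz, block $a$ of $S(z)$ has at most $Q\sqrt q\,\|z_{a,\cdot}\|_2$ examples. Summing over the blocks and applying Cauchy–Schwarz again proves part 3.

Finally, count the correct predictions minus the wrong ones on the pooled sample $S$:
$$|S|\,(1-2\,\mathsf{Risk}(h,S))=\frac{2Q(q-1)}{q}\,\langle v,\hat h\rangle .$$
The factor on the right is at least $Q$. So $\varepsilon$-optimality gives $\langle v,\hat h\rangle\ge\langle v,\hat c\rangle-2\varepsilon|S|/Q$, and part 4 follows from part 3. ∎

**Proof of Corollary 6.** The integer distribution proportional to $e^{-|x|/\sigma}$ has variance $1/(2\sinh^2(1/(2\sigma)))\le2\sigma^2$. Thus
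$$\mathbf E\|X_j^u\|_2^2\le2|I|/\eta^2=2dnB^2/\eta^2 .$$
Let $z_p$ be the submitted vectors. By the triangle inequality,
$$\mathbf E\sum_p\|z_p\|_2\le4K\cdot\frac{B\sqrt{2dn}}{\eta}+B\sqrt d\le600K^2B\sqrt{dn}.$$
By Markov's inequality, the event $\mathcal G$ that the sum is at most $6\cdot10^4K^2B\sqrt{dn}$ has probability at least $0.99$. On $\mathcal G$, the choice of $n$ gives
$$2\varepsilon\sqrt{dq}\sum_p\|z_p\|_2\le0.01Bd .$$
By Claim 5(3), the input then has at most $QBd/(200\varepsilon)\le d\varepsilon^{-11}$ examples, so the promise holds.

Choose $c$, as a function of $J$ alone, so that $\hat c$ selects one index in each block and selects a marked index whenever the block has one. Let $m\le d$ be the number of blocks with a mark. Then $\mathbf Em\ge(1-1/e)d$, so $\mathbf E[m\mathbf 1_{\mathcal G}]\ge0.62d$. Since $Z$ is independent of $J$,
$$\mathbf E|\langle Z,\hat c\rangle|\le2\sqrt d/\eta\le0.01Bd .$$
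The protocol succeeds with probability at least $2/3$ on each input in $\mathcal G$. Claim 5(4) therefore yields
$$\mathbf E\langle v,\hat h\rangle_+\ge\tfrac23\,\mathbf E\big[\mathbf 1_{\mathcal G}\big(Bm-|\langle Z,\hat c\rangle|-0.01Bd\big)\big]\ge0.4Bd .\qquad∎$$

**Proof of Lemma 7.** For $z\in[0,1]$ we have $e^{\theta z}\le1+(\theta+\theta^2)z$. Hence
$$\xi_\pi=\theta\sum_{i\in T}z_i^\pi-p(\theta+\theta^2)\sum_{i\in I'}z_i^\pi$$
satisfies $\mathbf Ee^{\xi_\pi}\le1$ for each $\pi$. By Jensen's inequality, $\mathbf E\xi_\Pi\le\ln\sum_\pi\mathbf Ee^{\xi_\pi}\le b$. Divide by $\theta$. ∎

**Proof of Claim 8.** We bound how much the likelihood of the transcript falls when a partial sum is shifted, and propagate this bound from level 0 to level $K$.

*Factoring the transcript.* Write $\mathcal T_j=(T_0,\dots,T_j)$ and $Y_j^u=\sum_{l=0}^jX_l^u$. Throughout, $(u,j)\ne(2,K)$. Given $\mathcal T_j$, the vectors $X_0^u,\dots,X_j^u$ are independent of the later sets and of all other vectors $X$.

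Let $\nu_j$ be the law of $Y_j^u$ given $\mathcal T_j$. It is a product measure, and it is positive on all of $\mathbb Z^I$ because of $X_0^u$. A bound on the ratio of shifted probabilities is preserved by convolution, so
$$e^{-\eta}\le\frac{\nu_j(y+te_i)}{\nu_j(y)}\le e^\eta\qquad\text{for }i\in T_j\text{ and integers }|t|\le R^j. \tag{4}$$

Given all inputs, the probability of a transcript $\pi$ is a product of one factor in $[0,1]$ for each party:
$$g_\pi(W,T_K)\prod_{(u,j),\ j\ge1}f^u_{j,\pi}(X_j^u).$$
Define
$$L_j^u(y)=\mathbf E\Big[\prod_{l=1}^jf^u_{l,\pi}(X_l^u)\ \Big|\ \mathcal T_j,\ Y_j^u=y\Big].$$
Let $O_j^u(y)$ be the same conditional expectation of the product of all remaining factors. Both functions depend on $\pi$ and $\mathcal T_j$, which we suppress. When they are evaluated at random inputs, we take $\pi=\Pi$.

The remaining factors depend on $X_0^u,\dots,X_j^u$ only through their sum. Therefore
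$$\Pr[\Pi=\pi,\ Y_j^u=y\mid\mathcal T_j]=\nu_j(y)\,L_j^u(y)\,O_j^u(y). \tag{5}$$

*Measuring sensitivity.* For a function $F\ge0$, define its relative drop by
$$\partial_{i,t}F(y)=\Big(1-\frac{F(y+te_i)}{F(y)}\Big)_+\in[0,1],$$
with value 0 if $F(y)=0$. In all cases, $F(y+te_i)\ge(1-\partial_{i,t}F(y))F(y)$.

Put $\tau=\eta^3$. Let $\psi$ be the Huber function, with $\psi(x)=x^2$ for $0\le x\le\tau$ and $\psi(x)=2\tau x-\tau^2$ for $x>\tau$. It is convex and increasing, $\psi(x)\le\min(x^2,2\tau x)$, and $\psi(x)/x^2$ is nonincreasing. Consequently, for $x,x'\ge0$,
$$\psi(\lambda x)\le\lambda^2\psi(x)\quad\text{for }\lambda\ge1, \tag{6}$$
$$\psi(x+x')\le(1+\eta)\psi(x)+(1+1/\eta)x'^2, \tag{7}$$
$$x\le x_0+\psi(x)/x_0\quad\text{for }0<x_0\le\tau. \tag{8}$$
Inequality (7) follows from convexity and (6). Inequality (8) holds because $\psi(x)/x\ge x_0$ whenever $x\ge x_0$.

Define
$$\Delta_j=\max_u\ \mathbf E\sum_{i\in T_j}\psi\big(\partial_{i,R^j}L_j^u(Y_j^u)\big).$$
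Since $L_0^u\equiv1$, we have $\Delta_0=0$. We will show that, for $1\le j\le K$,
$$\Delta_j\le e^{41\eta}\big(\Delta_{j-1}+3R^2b/\eta\big). \tag{9}$$
Fix such a $j$, and write $s=R^{j-1}$.

*Step 1: the lower levels cannot concentrate on $T_j$.* Fix either side $u'$, and condition on $\mathcal T_{j-1}$ and $Y_{j-1}^{u'}$. The set $T_j$ is still a random subset of $T_{j-1}$ of rate $R^{-2}$. For each $\pi$, the numbers $\psi(\partial_{i,s}L_{j-1}^{u'}(Y_{j-1}^{u'}))$ are fixed and lie in $[0,1]$. Lemma 7 with $\theta=\eta$ gives
$$\mathbf E\sum_{i\in T_j}\psi\big(\partial_{i,s}L_{j-1}^{u'}(Y_{j-1}^{u'})\big)\le(1+\eta)R^{-2}\Delta_{j-1}+b/\eta. \tag{10}$$

*Step 2: both factors in (5) tolerate a short shift.* Fix $u$, and abbreviate $Y=Y_j^u$, $L=L_j^u$ and $O=O_j^u$. For $F\in\{L,O\}$, let
$$\Sigma_F=\mathbf E\sum_{i\in T_j}\psi(\partial_{i,s}F(Y)).$$
We prove that
$$\Sigma_F\le e^{6\eta}R^{-2}\Delta_{j-1}+3b/\eta. \tag{11}$$
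Let $\mathbf E_*$ denote expectation given $\mathcal T_j$, $Y=y$ and $\Pi=\pi$, for values of positive probability. Let $i\in T_j$.

For $F=L$, use the lower levels on the same side. Put $U=Y_{j-1}^u$ and $G=L_{j-1}^u$. Then
$$\nu_j(y)L(y)=\sum_z\nu_{j-1}(z)\,G(z)\,\Gamma(y-z),$$
where $\Gamma(x)=\Pr[X_j^u=x\mid\mathcal T_j]\,f^u_{j,\pi}(x)$. In this case set
$$\omega_i=\frac{\nu_{j-1}(U+se_i)}{\nu_{j-1}(U)}\cdot\frac{\nu_j(y)}{\nu_j(y+se_i)} .$$

For $F=O$, use the lower levels on the opposite side. Put $U=Y_{j-1}^{3-u}$ and $G=L_{j-1}^{3-u}$. The vector $W$ depends on $Y$ and $U$ only through $Y-U$. Hence
$$O(y)=\sum_z\nu_{j-1}(z)\,G(z)\,\Gamma(y-z),$$
where now $\Gamma\ge0$ is the conditional expectation of the product of the factors belonging to neither $L$ nor $G$. In this case set
$$\omega_i=\frac{\nu_{j-1}(U+se_i)}{\nu_{j-1}(U)} .$$

In each case, the summand indexed by $z$ is proportional to the probability of $U=z$ under $\mathbf E_*$. Replacing $(y,z)$ by $(y+se_i,z+se_i)$ leaves $\Gamma(y-z)$ unchanged. Comparing the two sums term by term gives
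$$\frac{F(y+se_i)}{F(y)}\ge\mathbf E_*\big[\omega_i\,(1-\partial_{i,s}G(U))\big].$$
By (4), $e^{-2\eta}\le\omega_i\le e^{2\eta}$. With $\beta_i=|1-\mathbf E_*\omega_i|$, it follows that
$$\partial_{i,s}F(y)\le e^{2\eta}\,\mathbf E_*[\partial_{i,s}G(U)]+\beta_i . \tag{12}$$

Now condition only on $(\mathcal T_j,Y)$. In both cases, the coordinates of $U$ are independent and $\omega_i$ is a function of $U_i$. Also $\omega_i$ has mean 1, by the same change of variables with all protocol factors set to 1. Its range has length less than 1. Pinsker's inequality and superadditivity of mutual information for independent coordinates give
$$\mathbf E\sum_{i\in T_j}\beta_i^2\le\sum_{i\in I}\mathrm I(U_i;\Pi\mid\mathcal T_j,Y)\le\mathrm I(U;\Pi\mid\mathcal T_j,Y)\le b .$$
Apply (7), (6) and Jensen's inequality to (12), and then use (10):
$$\Sigma_F\le(1+\eta)e^{4\eta}\big((1+\eta)R^{-2}\Delta_{j-1}+b/\eta\big)+(1+1/\eta)b .$$
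Since $\eta\le1/100$, this implies (11).

*Step 3: composing $R$ short shifts.* Fix $\pi$, $\mathcal T_j$ and $i\in T_j$. Let $\mu(y)=\nu_j(y)L(y)O(y)$. For a starting point $y$, put
$$y_t=y+tse_i,\qquad\ell_t=\partial_{i,s}L(y_t),\qquad o_t=\partial_{i,s}O(y_t).$$
Let $\rho$ be the least $t\le R$ with $\sum_{t'<t}(\ell_{t'}+o_{t'})>\eta$. If there is no such $t$, let $\rho=R$. Define
$$\alpha_L(y)=\sum_{0\le t<\rho}\psi(\ell_t),\qquad\alpha_O(y)=\sum_{0\le t<\rho}\psi(o_t).$$

For $t<\rho$, we have $L(y_t)O(y_t)\ge(1-\eta)L(y)O(y)$. Together with (4), this gives $\mu(y)\le e^{3\eta}\mu(y_t)$. Changing variables from $y$ to $y_t$ for each $t<R$, we obtain
$$\sum_y\mu(y)\alpha_F(y)\le e^{3\eta}R\sum_y\mu(y)\,\psi(\partial_{i,s}F(y))\qquad\text{for }F\in\{L,O\}. \tag{13}$$

We also have the pointwise bound
$$\psi(\partial_{i,Rs}L(y))\le R\,\alpha_L(y)+16\eta R\,\big(\alpha_L(y)+\alpha_O(y)\big). \tag{14}$$
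There are two cases.

- If $\sum_{t<\rho}(\ell_t+o_t)\le\eta$, then $\rho=R$ and $\partial_{i,Rs}L(y)\le\sum_{t<R}\ell_t$. By (6) and convexity, the left side of (14) is at most $R\alpha_L(y)$.
- Otherwise, apply (8) with $x_0=\eta/(4R)$, which is at most $\tau$ because $R\ge\eta^{-2}$. Summing over the at most $2R$ terms gives $\eta<\eta/2+4R(\alpha_L+\alpha_O)/\eta$. So $\alpha_L+\alpha_O>\eta^2/(8R)$. The right side of (14) then exceeds $2\eta^3\ge\psi(1)$.

Multiply (14) by $\mu(y)$. Sum over $y$, $\pi$ and $i\in T_j$, and average over $\mathcal T_j$. By (5) and (13),
$$\mathbf E\sum_{i\in T_j}\psi\big(\partial_{i,R^j}L(Y)\big)\le e^{3\eta}R^2\big(\Sigma_L+16\eta(\Sigma_L+\Sigma_O)\big).$$
Substituting (11) proves (9). Since $\eta K=1/100$, iterating (9) gives
$$\Delta_K\le e^{0.41}\cdot3KR^2b/\eta\le500K^2R^2b. \tag{15}$$

*Step 4: from sensitivity to total variation.* Take $(u,j)=(1,K)$, condition on $\mathcal T_K$, and fix $i\in T_K$. Giving the poisoner $W-Be_i$ replaces $O(y)$ by $O(y-Be_i)$. By a change of variables and (4),
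$$\Pr[\Pi^i=\pi\mid\mathcal T_K]=\sum_y\nu_K(y+Be_i)L(y+Be_i)O(y)\ge e^{-\eta}\sum_y\mu(y)\big(1-\partial_{i,B}L(y)\big).$$
The last expression is also at most $\sum_y\mu(y)=\Pr[\Pi=\pi\mid\mathcal T_K]$. Summing it over $\pi$ bounds the common mass of the two laws from below, so
$$\delta_i\le\eta+\mathbf E\big[\partial_{i,B}L(Y)\mid\mathcal T_K\big].$$
Finally, apply (8) with $x_0=\eta^3$, sum over $i\in T_K$, and use (15):
$$\mathbf E\sum_{i\in T_K}\delta_i\le(\eta+\eta^3)\,dn+\frac{\Delta_K}{\eta^3}\le\frac{dn}{50}+O(K^5R^2b).\qquad∎$$
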